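\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,hyperref}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ER}{\mathbf{ER}}
\newcommand{\fmis}{f_{\mathrm{mis}}}
\newcommand{\fcor}{f_{\mathrm{cor}}}
\DeclareMathOperator{\tr}{tr}

\title{Discrepancies are Sufficient:\\ Minimax Optimality of Weak-to-Strong Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
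In weak-to-strong (W2S) generalization, a student finetuned on pseudo-labels discards the part of its teacher's error that its own features cannot express. We ask how much of the statistical value of a library of pretrained models can be extracted this way, and show that in the kernel regime the answer is all of it, up to logarithms. Take $m$ models with arbitrary features and known bounds on their approximation errors. Pass the pseudo-labels to the model that fits them worst relative to its bound, and repeat until every model fits them. If the bounds are not extremely small, this chain has risk $O(R\log(e+R_w/R))$, where $R_w$ is the teacher's risk and $R$ is the minimax risk over all procedures. The result covers both bias-dominated and variance-dominated teachers. For arbitrary bounds and intrinsic dimension $d$, a chain that greedily reduces the correlation dimension is minimax optimal within a factor $O(\log d+\log m\,\log\min\{m,d\})$. We prove that both factors are tight. With sub-gaussian features, one pool of $O(d+\log m)$ unlabeled samples suffices for a chain of any length. A single W2S step, in contrast, can miss the optimal risk by a factor of order $d$.
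\end{abstract}

\section{Introduction}
Burns et al.~\cite{burns} observed that a strong pretrained model finetuned on the labels of a weak one can outperform its teacher. They also proposed to \emph{bootstrap} this effect along a chain of models, each supervising the next. Such a chain is a very restricted statistical procedure. No student sees a true label or another model's features, and no predictions are ever combined.

Dong et al.~\cite{dong} explained why one link of the chain helps. For a teacher trained on $n$ labels with noise variance $\sigma^2$, one W2S step with many pseudo-labels reduces the variance from about $\sigma^2d_w/n$ to about $\sigma^2d_{s\wedge w}/n$. Here $d_w$ is the teacher's intrinsic dimension, and the correlation dimension $d_{s\wedge w}$ measures the overlap of the two feature spaces. This identifies discrepancy as a source of gain, but it does not say how the gain compares with what is possible:
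\begin{center}
\emph{Can pseudo-labeling alone make optimal use of a collection of pretrained models?\\ If so, which model should be trained next, and when should training stop?}
\end{center}

We answer both questions for finetuning (FT) in the kernel regime. As in \cite{dong}, all that is known about the task is that each model $i\in[m]$ can represent it up to an error $\rho_i$. We study the greedy chain that always selects the student with the largest training loss on the current pseudo-labels, measured in units of $\rho_i$. Under a mild lower bound on the $\rho_i$, it satisfies
\[
\text{risk of the chain}\ \lesssim\ \text{minimax risk}\times\log\Big(e+\frac{\text{risk of the teacher}}{\text{minimax risk}}\Big).
\]
The constant is universal: it depends neither on the number of models nor on their dimensions or relative positions. The reason is a converse to the finding of \cite{dong}:
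\begin{center}
\emph{An error that no available student can filter out cannot be removed by any other method.}
\end{center}

For intuition, suppose that the topic of a lecture can be predicted from its transcript, from its slides, or from its audio. If the current pseudo-labels contain an error that the slide model cannot reproduce, then training the slide model removes it at a cost of at most that model's approximation error. If all three models can reproduce the error, then the truth plus the error is another task that all three can represent. No method can tell which of the two tasks is the real one. So each step of the chain either makes progress or yields a lower bound.

Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove that the largest-misfit chain is minimax optimal up to the logarithm above (Theorem~\ref{thm:mis}). A second chain, selected before the teacher is seen, is near-optimal for arbitrary $\rho_i$ (Theorem~\ref{thm:cor}).
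\item We show that one reusable pool of $O(d+\log m)$ unlabeled samples suffices. Apart from the teacher's approximation error, the chains then compete with every estimator that has the true labels and unlimited unlabeled data (Theorem~\ref{thm:finite}).
\item We prove matching lower bounds for chains, which determine the worst-case price of pseudo-labeling up to constants (Theorem~\ref{thm:tight}). A case study gives a polynomial separation from one-step W2S (Section~\ref{sec:case}).
\end{itemize}

\subsection{Related works}
\paragraph{Theory of W2S generalization.}
Charikar et al.~\cite{charikar} showed that the gain of a convex student is at least its misfit, up to approximation error, and suggested using misfit for model selection. Our Lemma~\ref{lem:step} is an inequality of this type. The analyses in \cite{dong,ildiz,medvedev} describe the risk of particular teacher-student pairs. Two recent works address optimality. Wu et al.~\cite{wu} show that a random feature student can attain the minimax exponent under source and capacity conditions, when teacher and student draw features from the same kernel. He and Huang~\cite{he} find the label correction with the best worst-case \emph{gain} under one quadratic constraint on the target. Our guarantees concern the minimax \emph{risk}, hold for every library of heterogeneous models, and use ordinary FT steps only.

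\paragraph{Repeated distillation and greedy projections.}
Repeated distillation within one feature space acts as a spectral regularizer \cite{mobahi,wuyang,lecoiu}. Afonin and Karimireddy~\cite{afonin} relate alternating distillation between two kernels to alternating projections and show that it eventually degenerates. Our results show that a suitably ordered and stopped chain is near-optimal. The largest-misfit order is the classical remotest-set rule \cite{agmon,borodin}, recently studied for jointly realizable tasks in continual learning \cite{tsipory}. The stopping rule is a form of Morozov's discrepancy principle \cite{morozov}. We contribute the statistical optimality of the combination.

\paragraph{Multi-view regression and minimax estimation.}
Kakade and Foster~\cite{kakade} shrink along canonical directions of two views and obtain a variance proportional to the sum of squared canonical correlations, which is $d_{s\wedge w}$. Our task class is an intersection of elliptic cylinders. For such sets, Juditsky and Nemirovski~\cite{jn} construct near-minimax linear estimators by semidefinite programming; see \cite{jz} for polytopes. Thus near-optimal estimators were known to exist, and the question here is whether a bare chain is one. The use of Gaussian priors in our lower bound follows Pinsker~\cite{pinsker} and \cite{jn}. Using a correlation inequality to improve $\log m$ to $\log(m/k)$ follows Gluskin~\cite{gluskin}.

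\subsection{Notations}
We write $[m]=\{1,\dots,m\}$. The norm and inner product of $L^2(\cD)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_F$ is the Hilbert--Schmidt norm. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless a subscript indicates otherwise, and $1/0=\infty$.

\section{Problem setup}
Let $\cD$ be the input distribution, and let $\cH$ be a separable closed subspace of $L^2(\cD)$ containing the ground truth $f_*$. The excess risk of a random predictor $f$ is $\ER(f)=\E\|f-f_*\|^2$.

\subsection{Measures for model capacity}
A \emph{library} consists of $m$ pretrained models. Model $i$ has a feature map $\phi_i$ with finitely many coordinates, all in $\cH$, and a ridge parameter $\alpha_i\ge0$. Different models may have different numbers of features. Finetuning model $i$ on a function $g$ means solving
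\begin{equation}\label{eq:ft}
Q_i(g)=\min_\theta\ \|g-\phi_i^\top\theta\|^2+\alpha_i|\theta|^2 .
\end{equation}
We call $Q_i(g)$ the \emph{misfit} and denote the fitted function by $S_ig$. The operator $S_i$ is self-adjoint and of finite rank, with $0\preceq S_i\preceq I$ and $Q_i(g)=\langle g,(I-S_i)g\rangle$. In the ridgeless case $\alpha_i=0$, it is the orthogonal projection onto the span $\cV_i$ of the features. The \emph{intrinsic dimension} of model $i$ is $d_i=\tr S_i$, and $d\ge1$ is an upper bound on all $d_i$.

\begin{definition}[Admissible tasks]
Each model has a known bound $\rho_i>0$ on its FT approximation error, and $f_*$ lies in
\[
\cF=\{f\in\cH:\ Q_i(f)\le\rho_i\ \text{ for all }i\in[m]\}.
\]
We number the models so that the strongest comes first: $\rho_1=\min_i\rho_i$.
\end{definition}

\begin{definition}[Weak teacher]
For $b\ge0$ and $\tau>0$, a random $f_w\in\cH$ is a \emph{$(b,\tau)$-teacher} if $f_w-f_*=\beta+z$, where
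\[
\E\|\beta\|^2\le b\qquad\text{and}\qquad \E e^{\langle u,z\rangle}\le e^{\tau\|u\|^2/2}\quad\text{for all }u\in\cH .
\]
\end{definition}
The bias $\beta$ is otherwise arbitrary, and $\tau$ is the noise level per direction. The teacher need not belong to the library. For a library model $w$ trained on $n$ noisy labels, one should think of $b\asymp\rho_w$ and $\tau\asymp\sigma^2/n$.

\begin{assumption}[Large ambient dimension]\label{asm:dim}
$\dim\cH\ge\rho_1/\tau$.
\end{assumption}
This assumption is in force throughout Section~\ref{sec:main}. It is automatic if $\cH$ is infinite-dimensional.

\subsection{W2S chains}
A \emph{chain} is a sequence $i_1,i_2,\ldots\in[m]$, with repetitions allowed. It produces $g_0=f_w$ and $g_t=S_{i_t}g_{t-1}$. We set
\[
A_t=S_{i_t}\cdots S_{i_1},\qquad B_t=\rho_{i_1}+\dots+\rho_{i_t},\qquad k_t=\|A_t\|_F^2 ,
\]
with $A_0=I$ and $B_0=0$. We call $k_t$ the \emph{correlation dimension of the chain}. For a chain of two ridgeless models, $k_2=d_{s\wedge w}$. We consider two selection rules, with ties broken by index.
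\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Misfit rule.} At time $t\ge0$, compute $\mu_t=\max_iQ_i(g_t)/\rho_i$. If $\mu_t\le32$, output $\fmis=g_t$. Otherwise let $i_{t+1}$ be a maximizer and continue.
\item \textbf{Correlation rule.} Set $i_1=1$, and let $i_{t+1}$ maximize $(k_t-\|S_iA_t\|_F^2)/\rho_i$. Let $T\ge1$ minimize
\[
U_t=B_t+(b+\tau k_t)\,\mathbf 1\{k_t>1/4\}.
\]
Output $\fcor=g_T$ if $k_T>1/4$, and the untrained model $\fcor=0$ otherwise. Since $U_t\ge t\rho_1$, the search for $T$ is finite.
\end{enumerate}
The misfit rule treats the models as black boxes and needs no information about the teacher's quality. The correlation rule selects its chain without looking at $f_w$.

\subsection{Metrics for W2S performance}
We compare chains with two unrestricted benchmarks. In both, the estimator $\hat f$ knows $\cD$ and the whole library, and has unlimited computation.
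\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Minimax risk under weak supervision.} $R(b,\tau)=\inf_{\hat f}\sup\ER(\hat f)$, where $\hat f$ observes $f_w$, and the supremum is over $f_*\in\cF$ and all $(b,\tau)$-teachers.
\item \textbf{Minimax risk under true supervision.} $R_n=\inf_{\hat f}\sup_{f_*\in\cF}\ER(\hat f)$, where $\hat f$ observes $n$ i.i.d.\ pairs $(x,f_*(x)+\zeta)$, with $x\sim\cD$ and independent $\zeta\sim\cN(0,\sigma^2)$.
\end{enumerate}
Both benchmarks are specific to the given library.

\section{Main results}\label{sec:main}
Section~\ref{sec:gen} gives the upper bounds, their finite-sample version and their tightness. Section~\ref{sec:case} works out a two-model example.

\subsection{Generalization errors}\label{sec:gen}
We begin with FT over the population, which needs no distributional assumption on the features.

\begin{theorem}[Misfit rule (\ref{apx:mis})]\label{thm:mis}
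Suppose $\rho_1\ge\tau\log(2m)$. For every $f_*\in\cF$ and every $(b,\tau)$-teacher, the misfit rule terminates, each of its steps decreases $\|g_t-f_*\|$, and
\[
\ER(\fmis)\ \lesssim\ R(b,\tau)\,\log\Big(e+\frac{\ER(f_w)}{R(b,\tau)}\Big).
\]
\end{theorem}

\begin{remark}[Bias and variance]
Let $r^2=\sup_{f\in\cF}\|f\|^2$. The proof shows that both $R(b,\tau)$ and the worst-case risk of the chain equal $\min\{b,r^2\}+R(0,\tau)$, up to the logarithm. One rule therefore covers the bias-dominated regime, the variance-dominated regime and the transition between them.
\end{remark}

With $\tau\asymp\sigma^2/n$, the condition on $\rho_1$ asks that the approximation bounds exceed the cost of estimating about $\log m$ parameters. The correlation rule needs no such condition. Define
\[
\Psi(m,d)=\log(2d)+\log(2m)\,\log(2\min\{m,d\}).
\]

\begin{theorem}[Correlation rule (\ref{apx:cor})]\label{thm:cor}
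For every library, every $f_*\in\cF$ and every $(b,\tau)$-teacher,
\[
\ER(\fcor)\ \lesssim\ U_T\ \lesssim\ \Psi(m,d)\,R(b,\tau).
\]
\end{theorem}
In particular, the number $U_T$, which is computed without labels, determines the minimax risk up to a factor $O(\Psi)$.

Both theorems rest on the following converse. Call $C$ a \emph{covariance} if it is a nonzero finite-rank operator with $0\preceq C\preceq I$. Define
\[
\gamma(C)=\max_{i\in[m]}\frac{\tr((I-S_i)C)}{\rho_i\tr C},\qquad L(k)=\log(e+m/k).
\]
The \emph{discrepancy} $\gamma(C)$ is the largest fraction of an error with covariance $C$ that a student fails to fit, per unit of that student's approximation error.

\begin{proposition}[Errors without discrepancy are irreducible (\ref{apx:low})]\label{pro:low}
Let $R=R(b,\tau)$, or let $R=R_n$ with $(b,\tau)=(0,\sigma^2/n)$. For every covariance $C$ with trace $k$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
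\item $288R\ge\min\{b+\tau k,\ 1/(\gamma(C)L(k))\}$;
\item if $\rho_1\ge\tau\log(2m)$ and $k\ge1$, then $288R\ge\min\{\tau k,\ 1/\gamma(C)\}$;
\item $576R\ge\rho_1$.
\end{enumerate}
\end{proposition}

\paragraph{Finite samples.}
We now turn to the sampling model of \cite{dong}. A model $w\in[m]$ is trained on $n$ labeled pairs by the empirical version of \eqref{eq:ft}. It labels an independent pool of $N$ inputs. We run either rule with $\cD$ replaced by the empirical distribution of this one pool, taking $(b,\tau)=(0,\sigma^2/n)$ in the correlation rule. Finally we finetune model $1$ on the resulting $N$ pseudo-labels. Call the results $\hat f_{\mathrm{mis}}$ and $\hat f_{\mathrm{cor}}$.

\begin{assumption}[Sub-gaussian features]\label{asm:sg}
For $x\sim\cD$ and every $g\in\cH$, $\|g(x)\|_{\psi_2}\le\kappa\|g\|$.
\end{assumption}

\begin{theorem}[One unlabeled pool suffices (\ref{apx:finite})]\label{thm:finite}
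Under Assumption~\ref{asm:sg}, there are $K,c>0$ depending only on $\kappa$ such that the following holds. Let $f_*\in\cF$, $n\ge Kd$ and $N\ge K(d+\log m)$. With probability at least $1-e^{-cn}-e^{-cN}$ over the inputs, the risk over the label noise satisfies
\[
\E_\zeta\|\hat f_{\mathrm{cor}}-f_*\|^2\lesssim\rho_w+\Psi(m,d)\,R_n .
\]
If $\rho_1\ge\sigma^2\log(2m)/n$, then on the same event
\[
\E_\zeta\|\hat f_{\mathrm{mis}}-f_*\|^2\lesssim\rho_w+\log(2d)\,R_n .
\]
\end{theorem}
The risk is measured on fresh inputs, and $N$ does not depend on the length of the chain or on the target accuracy. The order $d$ is needed in general, since ridgeless students in general position interpolate the pool when $N\le d_i$.

\begin{remark}[The teacher's approximation error]
If $\rho_w\lesssim\rho_1$, the term $\rho_w$ is absorbed by Proposition~\ref{pro:low}(c). In general it is unavoidable for methods that see only $f_w$ and the pool. To see this, take ridgeless models with jointly Gaussian features, and a unit vector $u\perp\cV_w$ that lies in all other $\cV_i$. The tasks $\pm\sqrt{\rho_w}\,u$ then give $f_w$ the same distribution.
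\end{remark}

\paragraph{Tightness.}
The logarithms in Theorems~\ref{thm:mis} and~\ref{thm:cor} cannot be improved by a better choice of chain.

\begin{theorem}[The price of pseudo-labeling (\ref{apx:tight})]\label{thm:tight}
Let $d\ge4$ be an integer and $\tau=1/2$. In each case below there are $m$ ridgeless models with Gaussian features and $d_i\le d$, a task $f_*\in\cF$, and a $(0,\tau)$-teacher, such that $R(0,\tau)\lesssim1$ and the following holds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $m=2$: we have $\rho_1\ge\tau\log(2m)$ and $\ER(f_w)=d/2$, and every chain has $\ER\gtrsim\log d$, even if its order and length depend on $f_w$ and $f_*$.
\item For any $m\ge2$ with $\log m\le d^{1/3}$: every chain chosen independently of $f_w$ has $\ER\gtrsim\Psi(m,d)$.
\end{enumerate}
The zero predictor obeys the same lower bounds.
\end{theorem}

\subsection{W2S performance: a case study}\label{sec:case}
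Consider a ridgeless student and teacher with $d_s=d_w=d$ and $\rho_s\le\rho_w=\rho$. Let $\nu_1\le\dots\le\nu_d$ be the canonical angles between $\cV_s$ and $\cV_w$. The alternating chain has
\[
k_t=\sum_{j=1}^d\cos^{2(t-1)}\nu_j .
\]
One-step W2S is governed by the single term $k_2=d_{s\wedge w}$, whereas the optimal risk depends on the whole sequence.

\begin{corollary}[Power-law angles (\ref{apx:case})]\label{cor:case}
Let $\sin\nu_j=(j/d)^{\xi}$ for some $\xi>0$, and let $\tau d^{-2\xi}\le\rho\le\tau d$. Then
\[
R(0,\tau)\ \asymp_\xi\ \rho^{\frac1{2\xi+1}}(\tau d)^{\frac{2\xi}{2\xi+1}},
\]
and the correlation rule attains this rate with no logarithmic loss. For the teacher $f_w=S_wf_*+z$ with $z\sim\cN(0,\tau S_w)$, the one-step student has
\[
\ER(S_sf_w)\ \ge\ \tau d_{s\wedge w}\ \ge\ \tau\Big(\frac{2\xi d}{2\xi+1}-1\Big).
\]
\end{corollary}
At $\rho=\tau d^{-2\xi}$, one step leaves a risk of order $\tau d$, while the chain reaches order $\tau$. Two models can thus look very similar by their correlation dimension and still allow a $d$-fold gain. The chain obtains this gain by repeatedly passing the labels \emph{back} to the weaker model.

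\section{Limitations and future directions}
We have shown that, in the kernel regime, greedy pseudo-labeling makes near-optimal use of any library of pretrained models, and we have determined its worst-case loss. The results are theoretical, and we have not tested the rules on real models.

Two restrictions cannot simply be dropped. First, some knowledge of the $\rho_i$ is needed. Consider the $2(d-1)$ hyperplanes $\{x_j=\pm x_1\}$ in $\R^d$. If the correct signs are known, the task is one-dimensional. If not, the possible tasks contain a hypercube and the risk is of order $\tau d$. Second, FT must have more structure than projection onto a convex class. With a single convex class, every nonempty chain reduces to one projection, which can be polynomially suboptimal \cite{zhang}.

Our benchmark also treats the teacher's bias as adversarial. When that bias has known structure, methods other than chains may do better. It would be interesting to find conditions on feature learning under which chains remain optimal, and to decide whether the misfit rule needs the condition $\rho_1\ge\tau\log(2m)$.

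\begin{thebibliography}{99}\small
\bibitem{afonin} A. Afonin and S. P. Karimireddy. Towards model agnostic federated learning using knowledge distillation. ICLR, 2022.
\bibitem{agmon} S. Agmon. The relaxation method for linear inequalities. \emph{Canad. J. Math.}, 1954.
\bibitem{borodin} P. A. Borodin and E. Kopeck\'a. Alternating projections, remotest projections, and greedy approximation. arXiv:1911.06176.
\bibitem{burns} C. Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. ICML, 2024.
\bibitem{charikar} M. Charikar, C. Pabbaraju, and K. Shiragur. Quantifying the gain in weak-to-strong generalization. NeurIPS, 2024.
\bibitem{dong} Y. Dong, Y. Li, Y. Li, J. D. Lee, and Q. Lei. Discrepancies are virtue: Weak-to-strong generalization through lens of intrinsic dimension. arXiv:2502.05075.
\bibitem{gluskin} E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR-Sb.}, 1989.
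\bibitem{he} Q. He and H. Huang. Label-free consistency correction for weak-to-strong generalization. arXiv:2612.14482.
\bibitem{ildiz} M. E. Ildiz, H. A. Gozeten, E. O. Taga, M. Mondelli, and S. Oymak. High-dimensional analysis of knowledge distillation: Weak-to-strong generalization and scaling laws. ICLR, 2025.
\bibitem{jz} A. Javanmard and L. Zhang. The minimax risk of truncated series estimators for symmetric convex polytopes. ISIT, 2012.
\bibitem{jn} A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.}, 2018.
\bibitem{kakade} S. M. Kakade and D. P. Foster. Multi-view regression via canonical correlation analysis. COLT, 2007.
\bibitem{kl} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 2017.
\bibitem{lecoiu} R. Lecoiu, D. Mukherjee, and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
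\bibitem{medvedev} M. Medvedev, K. Lyu, D. Yu, S. Arora, Z. Li, and N. Srebro. Weak-to-strong generalization even in random feature networks, provably. ICML, 2025.
\bibitem{mobahi} H. Mobahi, M. Farajtabar, and P. L. Bartlett. Self-distillation amplifies regularization in Hilbert space. NeurIPS, 2020.
\bibitem{morozov} V. A. Morozov. On the solution of functional equations by the method of regularization. \emph{Soviet Math. Dokl.}, 1966.
\bibitem{pinsker} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.}, 1980.
\bibitem{royen} T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028.
\bibitem{sen} P. Sen. Achieving the Han--Kobayashi inner bound for the quantum interference channel. ISIT, 2012.
\bibitem{tsipory} M. Tsipory, R. Levinstein, I. Evron, M. Kong, D. Needell, and D. Soudry. Are greedy task orderings better than random in continual linear regression? NeurIPS, 2025.
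\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wu} D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
\bibitem{wuyang} M. Wu, A. Y. Yang, and Q. Sun. Why self-training helps and hurts: Denoising vs.\ signal forgetting. arXiv:2602.14029.
\bibitem{zhang} L. Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. arXiv:1206.6536.
\end{thebibliography}

\appendix
\section{Proofs in Section~\ref{sec:main}}
The lemmas below do not use Assumption~\ref{asm:dim}. They leave some slack in the constants, so that they also apply on the unlabeled pool.

\begin{lemma}[One step]\label{lem:step}
For all $f,g\in\cH$ and $i\in[m]$,
\[
\|S_ig-f\|^2\le\|g-f\|^2+Q_i(f)-Q_i(g-f).
\]
Consequently, $\|A_tf-f\|^2\le\sum_{s\le t}Q_{i_s}(f)$ for every chain.
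\end{lemma}
\begin{proof}
Let $M=I-S_i$ and $h=g-f$. Since $M^2\preceq M$,
\[
\|h-Mg\|^2\le\|h\|^2-2\langle h,Mg\rangle+\langle g,Mg\rangle=\|h\|^2+Q_i(g-h)-Q_i(h).
\]
The second claim follows by induction, starting from $g=f$.
\end{proof}
For projections, the second claim is known from the noncommutative union bound \cite{sen}.

\subsection{Proof of Proposition~\ref{pro:low}}\label{apx:low}
We prove (a) and (b) together. Let $W$ be the minimum on the right-hand side, put $s=W/(96k)$, and draw $f\sim\cN(0,sC)$.

\paragraph{Prior mass of $\cF$.}
Write $Q_i(f)=\sum_ja_j\chi_j^2$ with independent standard normal $\chi_j$. Then $0\le a_j\le s$ and $\sum_ja_j\le sk\gamma(C)\rho_i\le\rho_i/4$. Recall that $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. For any positive $v\ge\max_ja_j$, this gives $\E e^{Q_i(f)/(4v)}\le e^{\rho_i/(8v)}$, and hence
\[
\Pr[Q_i(f)>\rho_i]\le e^{-\rho_i/(8v)} .
\]
In case (a), take $v=\rho_i/(96L(k))\ge\sum_ja_j$, which gives the bound $e^{-12L(k)}$. In case (b), take $v=\tau/96\ge s$, which gives $(2m)^{-12}$. Both are at most $p=10^{-3}\min\{1,k/m\}$.

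The Gaussian correlation inequality \cite{royen} states that a centered Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. Therefore
\begin{equation}\label{eq:mass}
\Pr[f\in\cF]\ge(1-p)^m\ge e^{-k/500}.
\end{equation}

\paragraph{The posterior.}
Let $X$ denote the labeled inputs; it is trivial under weak supervision. We claim that the posterior of $f$ is Gaussian, with a covariance $\Sigma$ that depends only on $X$ and satisfies $\Sigma\preceq sI$ and $\E\tr\Sigma\ge sk/2$.

Under weak supervision, let $f_w-f\sim\cN(0,sC)$ be independent of $f$. Since $s\le b/k+\tau$, this error is a sum of independent centered Gaussians with covariances at most $(b/k)C$ and $\tau C$. So $f_w$ is a $(b,\tau)$-teacher, and $\Sigma=sC/2$.

Under true supervision, $\Sigma=((sC)^{-1}+G/\tau)^{-1}$ on the range of $C$. Here $G$ is the empirical Gram matrix of an orthonormal basis of that range, so $\E G=I$. The trace of the inverse is convex and $s\le\tau$. Hence $\E\tr\Sigma\ge\tr[((sC)^{-1}+I/\tau)^{-1}]\ge sk/2$.

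\paragraph{The risk.}
Fix an estimator $\hat f$, and let $\mathcal L(X)=\E[\|\hat f-f\|^2\mid X,\,f\in\cF]$. By Jensen's inequality and then the Gaussian integral under the posterior,
\[
\Pr[f\in\cF]\,e^{-\mathcal L(X)/(2s)}\le\E\big[e^{-\|\hat f-f\|^2/(2s)}\mid X\big]\le\det(I+\Sigma/s)^{-1/2}\le2^{-\tr\Sigma/(2s)} .
\]
The last step uses $1+x\ge2^x$ on $[0,1]$. With \eqref{eq:mass}, we get $\mathcal L(X)\ge(\log2)\tr\Sigma-sk/250$. Thus $\E\mathcal L(X)\ge sk/3=W/288$. The worst-case risk over $\cF$ is at least $\E\mathcal L(X)$, which proves (a) and (b).

For (c), note that $Q_i(f)\le\|f\|^2$, so $\cF$ contains the ball $\{\|f\|^2\le\rho_1\}$. This ball is the task class of a one-model library with $S=0$. Apply (a) to that library, with $C$ a projection of rank $\lceil\rho_1/\tau\rceil\le\dim\cH$. There $\gamma(C)=1/\rho_1$ and $L(k)<2$, so $288R\ge\rho_1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:mis}}\label{apx:mis}
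\begin{lemma}[Misfit detects all but $k$ directions]\label{lem:width}
Let $\omega\ge\rho_1$, and let $k\ge1$ be an integer such that $\gamma(C)\ge1/\omega$ for every covariance of trace $k$. Then there is an orthogonal projection $\Pi$ of rank less than $k$ with
\[
\|(I-\Pi)g\|^2\le2\omega\max_iQ_i(g)/\rho_i\qquad\text{for all }g\in\cH .
\]
\end{lemma}
\begin{proof}
Let $\cH_0$ be the finite-dimensional span of all features. Write $g=g'+g''$ with $g'\in\cH_0$ and $g''\perp\cH_0$. Then $Q_i(g)=Q_i(g')+\|g''\|^2$, so $\|g''\|^2\le\omega Q_1(g)/\rho_1$. If $\dim\cH_0<k$, let $\Pi$ project onto $\cH_0$.

Otherwise, apply the minimax theorem to the covariances of trace $k$ on $\cH_0$ and the probability vectors on $[m]$. It gives weights $p_i$ such that $G=\sum_ip_i(I-S_i)/\rho_i$ satisfies $\tr(GC)\ge k/\omega$ for all these covariances. So the $k$-th smallest eigenvalue of $G$ on $\cH_0$ is at least $1/\omega$. Let $\Pi$ project onto the $k-1$ lowest eigenvectors. Then $\|(I-\Pi)g'\|^2\le\omega\langle g',Gg'\rangle\le\omega\max_iQ_i(g)/\rho_i$. Adding the bound on $g''$ finishes the proof.
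\end{proof}

\begin{lemma}[Risk of the misfit rule]\label{lem:mis}
Let $\omega,k$ be as in Lemma~\ref{lem:width}. Suppose that $\rho_1\ge\tau\log(2m)$, that $Q_i(f_*)\le2\rho_i$ for all $i$, and that $f_w$ is a $(b,3\tau)$-teacher. Then the misfit rule terminates, each step decreases the loss, and
\[
\ER(\fmis)\lesssim b+\tau k+\omega\log(e+\ER(f_w)/\omega).
\]
\end{lemma}
\begin{proof}
Let $h_t=g_t-f_*$ and $E_t=\|h_t\|^2$.

\emph{Progress.} Suppose $\mu_t>32$, and let $i=i_{t+1}$. Then $Q_i(f_*)\le\mu_t\rho_i/16$. Since $\sqrt{Q_i}$ is a seminorm, $Q_i(h_t)\ge9\mu_t\rho_i/16$. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:progress}
E_{t+1}\le E_t-\mu_t\rho_{i_{t+1}}/2 .
\end{equation}
Each step lowers the loss by at least $16\rho_1$, so the rule stops at a finite time $T$.

\emph{Undetected directions.} The chain depends on $z$, so we bound the noise along all chains at once. Define
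\[
Z=\sup_{t\ge0}\ \max_{j_1,\dots,j_t\in[m]}\Big(\frac{\|\Pi S_{j_t}\cdots S_{j_1}z\|^2}{12\tau}-t\log(2m)\Big)\ \ge0 .
\]
Fix a contraction $A$, and let $y$ be an independent standard Gaussian vector in the range of $\Pi$. Then
\[
\E e^{\|\Pi Az\|^2/(12\tau)}=\E e^{\langle y,Az\rangle/\sqrt{6\tau}}\le\E e^{\|y\|^2/4}\le2^{k/2}.
\]
Summing over chains gives $\E e^Z\le2^{1+k/2}$, and so $\E Z\le2k$.

Now $h_t=(A_tf_*-f_*)+A_t\beta+A_tz$ and $t\tau\log(2m)\le B_t$. By Lemma~\ref{lem:step},
\[
\|\Pi h_t\|^2\le3\big(2B_t+\|\beta\|^2+12\tau Z+12B_t\big).
\]
By Lemma~\ref{lem:width}, $\|(I-\Pi)h_t\|^2\le2\omega(2\mu_t+4)$. Together,
\begin{equation}\label{eq:key}
E_t\le4\omega\mu_t+42B_t+Y,\qquad Y=8\omega+3\|\beta\|^2+36\tau Z .
\end{equation}

\emph{Geometric decay.} Call $t$ \emph{settled} if $E_t\le2(42B_t+Y)$. If $t$ is not settled, then $E_t>\omega$, and \eqref{eq:key} gives $E_t\le8\omega\mu_t$. If also $t<T$, then \eqref{eq:progress} gives
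\begin{equation}\label{eq:decay}
0\le E_{t+1}\le E_t\Big(1-\frac{\rho_{i_{t+1}}}{16\omega}\Big).
\end{equation}
If no $t\le T$ is settled, then $E_T\le256\omega$. Otherwise let $t$ be the first settled time. If $t\ge1$, then \eqref{eq:decay} shows that $\omega<E_{t-1}\le E_0e^{-B_{t-1}/(16\omega)}$ and $\rho_{i_t}\le16\omega$. Hence $B_t\le32\omega\log(e+E_0/\omega)$, which also holds for $t=0$. Since $E_T\le E_t$, in all cases
\[
E_T\lesssim Y+\omega\log(e+E_0/\omega).
\]
Take expectations and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mis}]
Let $\omega=576R(0,\tau)$ and $k=\lfloor\omega/\tau\rfloor+1$. By Proposition~\ref{pro:low}(c), $\omega\ge\rho_1\ge\tau\log2$, so $\omega<\tau k\le3\omega$. By part (b), $\gamma(C)\ge1/\omega$ for every covariance of trace $k$. So Lemma~\ref{lem:mis} applies.

At termination, $Q_i(\fmis-f_*)\le66\rho_i$ for all $i$. Hence we also have $\|\fmis-f_*\|^2\le66r^2$, and therefore
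\[
\ER(\fmis)\lesssim\min\{b,r^2\}+R(0,\tau)\log\big(e+\ER(f_w)/R(0,\tau)\big).
\]
If $f\in\cF$ and $\|f\|^2\le b$, then $f_w=0$ is a $(b,\tau)$-teacher for both $f$ and $-f$. This shows $R(b,\tau)\ge\min\{b,r^2\}$. Finally, $R(b,\tau)\ge R(0,\tau)$, and $x\mapsto x\log(e+a/x)$ is increasing for $a\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cor}}\label{apx:cor}
\begin{lemma}[Risk of the correlation rule]\label{lem:cor}
Suppose $k_1\le4d$ and $\omega\ge\rho_1$. Suppose also that $\gamma(C)L(k)\ge1/\omega$ for every covariance whose trace $k$ satisfies $b+\tau k>\omega$. Then $U_T\lesssim\Psi(m,d)\,\omega$. Moreover, if $Q_i(f_*)\le2\rho_i$ for all $i$ and $f_w$ is a $(b',3\tau)$-teacher with $b'\ge b$, then $\ER(\fcor)\lesssim U_T+b'-b$.
\end{lemma}
\begin{proof}
Let $T'$ be the first $t\ge1$ with $b+\tau k_t\le\omega$ or $k_t\le1/4$. For $1\le t<T'$, the hypothesis applies to $C=A_tA_t^*$, which has trace $k_t$. For every $i$,
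\[
k_t-\|S_iA_t\|_F^2=\tr((I-S_i^2)C)\ge\tr((I-S_i)C).
\]
So the greedy choice satisfies $(k_t-k_{t+1})/\rho_{i_{t+1}}\ge k_t\gamma(C)$, and hence
\[
\rho_{i_{t+1}}\le\omega\,\frac{L(k_t)}{k_t}\,(k_t-k_{t+1}).
\]
The function $L(u)/u$ is decreasing. The steps with $t+1<T'$ therefore cost at most $\omega\int_{1/4}^{4d}L(u)\,du/u$ in total. Each costs at least $\rho_1$, so $T'$ is finite. The last step costs at most $\omega L(1/4)$, and the first costs $\rho_1\le\omega$. Since $L(u)\le2$ for $u\ge m$,
\[
\int_{1/4}^{4d}\frac{L(u)}u\,du\le L(1/4)\log(4\min\{m,4d\})+2\log(4d)\lesssim\Psi(m,d).
\]
Thus $U_T\le U_{T'}\le B_{T'}+\omega\lesssim\Psi(m,d)\,\omega$.

If $k_T>1/4$, then $g_T-f_*=(A_Tf_*-f_*)+A_T\beta+A_Tz$, and Lemma~\ref{lem:step} gives $\ER(g_T)\le3(2B_T+b'+3\tau k_T)$. If $k_T\le1/4$, then $A_T$ has operator norm at most $1/2$. In that case $\|f_*\|^2\le4\|f_*-A_Tf_*\|^2\le8B_T$.
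\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cor}]
We have $k_1=\tr S_1^2\le d$. By Proposition~\ref{pro:low}(a) and (c), Lemma~\ref{lem:cor} applies with $\omega=576R(b,\tau)$ and $b'=b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{apx:finite}
A long chain on the pool need not resemble its population counterpart. We avoid comparing the two, and transfer the lower bound instead. This only involves two models at a time.

Let $\tau=\sigma^2/n$. Equip $\R^N$ with the norm $\|v\|_N^2=|v|^2/N$, and identify functions with their values on the pool. Hats denote pool quantities. Let $J_i:\R^N\to\cH$ be the linear map from labels to the function learned by model $i$.

\paragraph{Concentration.}
We use two standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For any fixed finite family $h_j\in\cH$, with probability at least $1-2e^{-cN}$ we have $\sum_j\|h_j\|_N^2\le2\sum_j\|h_j\|^2$. This is Bernstein's inequality \cite[Theorem 2.8.1]{vershynin}, because $\sum_jh_j(x)^2$ has $\psi_1$-norm at most $\kappa^2\sum_j\|h_j\|^2$.
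\item Let $\psi$ have coordinates in $\cH$, with $\E\psi\psi^\top\preceq I$ and $\E|\psi|^2\le2d$. If $N\ge Kd$, then with probability at least $1-e^{-cN}$ its empirical second moment is within $1/2$ of $\E\psi\psi^\top$ in operator norm. This is \cite[Theorem 9]{kl}, applied to $\psi$ times an independent random sign.
\end{enumerate}
Let $\Sigma$ be the second moment of $(\phi_1,\phi_i)$, and let $\Delta=\mathrm{diag}(\alpha_1I,\alpha_iI)$. Then $\tr(\Sigma(\Sigma+\Delta)^\dagger)\le d_1+d_i$. For $\Delta\succ0$, this holds because the trace equals $\tr(I-\Delta(\Sigma+\Delta)^{-1})$, and the diagonal blocks of the inverse of a positive definite matrix dominate the inverses of its diagonal blocks. The general case follows by replacing $\Delta$ with $\Delta+\epsilon I$ and letting $\epsilon\downarrow0$.

Apply (F2) to $\psi=(\Sigma+\Delta)^{\dagger/2}(\phi_1,\phi_i)$ for each $i$. For all $u=\phi_1^\top\theta+\phi_i^\top\theta'$, with $\pi=\alpha_1|\theta|^2+\alpha_i|\theta'|^2$, we obtain
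\begin{equation}\label{eq:iso}
\tfrac12(\|u\|^2+\pi)\le\|u\|_N^2+\pi\le\tfrac32(\|u\|^2+\pi).
\end{equation}
In total we use $O(m)$ events on the pool and $O(1)$ events on the labeled inputs. A union bound gives the stated probability after adjusting $K$ and $c$.

\paragraph{Consequences for one model.}
Let $\theta_i^\circ$ solve \eqref{eq:ft} for $f_*$, and put $f_i^\circ=\phi_i^\top\theta_i^\circ$. By (F1),
\begin{equation}\label{eq:approx}
\hat Q_i(f_*)\le\|f_*-f_i^\circ\|_N^2+\alpha_i|\theta_i^\circ|^2\le2\rho_i .
\end{equation}
Let $\Sigma_1$ be the second moment of $\phi_1$. By \eqref{eq:iso} and (F1),
\[
\tr\hat S_1\le2\tr\big(\hat\Sigma_1(\Sigma_1+\alpha_1I)^\dagger\big)\le4d .
\]
If $\theta$ is the parameter of $J_1v$, then \eqref{eq:iso} and the normal equations give
\begin{equation}\label{eq:J}
\|J_1v\|^2+\alpha_1|\theta|^2\le2\big(\|J_1v\|_N^2+\alpha_1|\theta|^2\big)=2\langle v,\hat S_1v\rangle_N\le2\|v\|_N^2 .
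\end{equation}
Now take $v=f_*$. Expanding the empirical objective around its minimizer and using \eqref{eq:approx} gives $\|J_1f_*-f_1^\circ\|_N^2+\alpha_1|\theta-\theta_1^\circ|^2\le2\rho_1$. By \eqref{eq:iso}, $\|J_1f_*-f_1^\circ\|^2\le4\rho_1$, so $\|J_1f_*-f_*\|^2\le9\rho_1$. With \eqref{eq:J}, every $v\in\R^N$ satisfies
\begin{equation}\label{eq:out}
\|J_1v-f_*\|^2\le4\|v-f_*\|_N^2+18\rho_1 .
\end{equation}

\paragraph{The teacher.}
The same bounds hold for model $w$ on the $n$ labeled inputs; denote the corresponding maps by $\tilde J$ and $\tilde S$. Then $f_w-f_*=\beta+z$, with $\beta=\tilde Jf_*-f_*$ and $z=\tilde J\zeta$. The pool is independent of $\beta$, so (F1) gives $\|\beta\|_N^2\le18\rho_w$. By \eqref{eq:iso} and the analogue of \eqref{eq:J},
\[
\|\tilde Jv\|_N^2\le3\langle v,\tilde Sv\rangle_n\qquad\text{for all }v\in\R^n .
\]
The noise $\zeta$ has covariance $\tau I$ with respect to $\langle\cdot,\cdot\rangle_n$. Hence, on the pool, $f_w$ is an $(18\rho_w,3\tau)$-teacher, and $\E_\zeta\|z\|_N^2\le3\tau\tr\tilde S\le12\tau d$.

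\paragraph{Transfer of discrepancy.}
Let $\hat C$ be a covariance on $\R^N$ with trace $k$ and pool discrepancy $\hat\gamma\le1/(10\rho_1)$. We claim that $C=\frac12J_1\hat CJ_1^*$ is a covariance on $\cH$ with
\begin{equation}\label{eq:transfer}
\tr C\ge k/4\qquad\text{and}\qquad\gamma(C)\le16\hat\gamma .
\end{equation}
First, $0\preceq C\preceq I$ by \eqref{eq:J}. Draw $v\sim\cN(0,\hat C)$, let $h_i=J_iv$, and let $\pi_i\le\hat Q_i(v)$ be the ridge penalty of $h_i$. By \eqref{eq:iso},
\[
\|h_1\|^2\ge\tfrac23\big(\|v\|_N^2-\hat Q_1(v)\big)-\pi_1\ge\tfrac23\|v\|_N^2-\tfrac53\hat Q_1(v),
\]
\[
Q_i(h_1)\le\|h_1-h_i\|^2+\pi_i\le2\big(\|h_1-h_i\|_N^2+\pi_1+\pi_i\big)\le4\big(\hat Q_1(v)+\hat Q_i(v)\big).
\]
Take expectations, using $\E\hat Q_i(v)\le\hat\gamma k\rho_i$ and $\rho_1\le\rho_i$. This gives $2\tr C\ge k/2$ and $2\tr((I-S_i)C)\le8\hat\gamma k\rho_i$, which proves \eqref{eq:transfer}.

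\paragraph{Conclusion.}
Let $\omega=48\cdot288R_n$, so that $\omega\ge24\rho_1$ by Proposition~\ref{pro:low}(c). Consider a pool covariance with trace $k>\omega/\tau$ and discrepancy $\hat\gamma$. If $\hat\gamma>1/(10\rho_1)$, then $\hat\gamma\ge1/\omega$. Otherwise \eqref{eq:transfer} gives a covariance $C$ with $\tau\tr C>288R_n$. Proposition~\ref{pro:low}(a) and $L(k/4)\le3L(k)$ then give $48\hat\gamma L(k)\ge1/(288R_n)$. In both cases $\hat\gamma L(k)\ge1/\omega$. Lemma~\ref{lem:cor}, with $b=0$ and $b'=18\rho_w$, bounds the pool risk of the correlation rule by $O(\rho_w+\Psi(m,d)\,\omega)$.

Now suppose $\rho_1\ge\tau\log(2m)$, so that $\tau\lesssim\omega$. Take $k=\lfloor\omega/\tau\rfloor+4$, which ensures $\tr C\ge1$. The same argument with Proposition~\ref{pro:low}(b) gives $\hat\gamma\ge1/\omega$ for all pool covariances of trace $k$. Lemma~\ref{lem:mis} bounds the pool risk of the misfit rule by a constant times
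\[
\rho_w+\omega\log\big(e+(\rho_w+\tau d)/\omega\big)\lesssim\rho_w+\omega\log(2d).
\]
Inequality \eqref{eq:out} converts both bounds to fresh inputs. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{apx:tight}
\paragraph{Construction.}
Let $D\ge3$ and $\ell\ge1$. Let $G_1,\dots,G_q$, with $q\le m-1$, be positive semidefinite $D\times D$ matrices such that
\begin{equation}\label{eq:G}
\tr G_j\le D/\ell\qquad\text{and}\qquad\max_jv^\top G_jv\ge|v|^2/4\quad\text{for all }v\in\R^D .
\end{equation}
Put $a=\sqrt{\ell\log D}\ge1$ and $\bar G_j=G_j\oplus a^{-2}$. Choose $\eta\in(0,1]$ with $\eta\bar G_j\preceq I$ for all $j$.

Let $\cH=(\R^{D+1})^{q+1}$, realized as the linear functions of a standard Gaussian input. Number its blocks $0,\dots,q$, call block $0$ the \emph{base}, and let $u$ be the last basis vector of the base. Let $\cV_0$ be the base. For $j\ge1$, let $\cV_j$ consist of the vectors with base $x$, block $j$ equal to $(\eta\bar G_j)^{1/2}x$, and all other blocks zero. Add copies of $\cV_0$ to reach $m$ models, and give every model the bound $\eta$.

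If a vector has base $x$ and vanishing block $j$, its projection onto $\cV_j$ has base $(I+\eta\bar G_j)^{-1}x$. For $x\in\cV_0$, the misfit is $Q_j(x)=\eta x^\top\bar G_j(I+\eta\bar G_j)^{-1}x$, so
\begin{equation}\label{eq:dist}
\tfrac12\eta\,x^\top\bar G_jx\le Q_j(x)\le\eta\,x^\top\bar G_jx .
\end{equation}

\paragraph{The minimax risk is bounded.}
Let $f\in\cF$ have base $x=(v,x_u)$. Then $\|f-x\|^2\le\eta$, so $Q_j(x)\le4\eta$ for all $j$. By \eqref{eq:dist} and \eqref{eq:G}, $|v|^2\le32$. The estimator $\langle f_w,u\rangle u$ therefore has risk at most $32+\eta+\tau\le34$.

\paragraph{Every chain is worse.}
Take $f_*=au$, which lies in $\cF$ by \eqref{eq:dist}. Let $f_w=f_*+z$, where $z=(z_v,z_u)\sim\cN(0,\frac12I)$ on the base. For a given chain, let $T$ count the steps that enter some $\cV_j$, $j\ge1$, from a different model, with the teacher counted as $\cV_0$. All other steps leave the base unchanged. So the output has base
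\[
\big(Az_v,\ \lambda(a+z_u)\big),\qquad\lambda=(1+\eta/a^2)^{-T},
\]
where $A$ is a product of $T$ matrices $(I+\eta G_j)^{-1}$. By \eqref{eq:G}, $\det A\ge e^{-\eta TD/\ell}$. The arithmetic-geometric mean inequality for the squared singular values gives $\|A\|_F^2\ge De^{-2\eta T/\ell}$.

If $\eta T\le a^2/4$, the variance is at least $\sqrt D/2$. If $\eta T>a^2/4$, then $\lambda\le4/5$, and the squared bias is at least $a^2/25$. The zero predictor has risk $a^2$. Hence every chain chosen independently of $z$ satisfies
\begin{equation}\label{eq:chainlow}
\ER\ge\min\big\{\sqrt D/2,\ \ell\log D/25\big\}.
\end{equation}

\paragraph{Part (a).}
Take $q=\ell=\eta=1$, $G_1=I$ and $D=d-1$. Then $\rho_1=1\ge\tau\log4$, $\ER(f_w)=d/2$ and $A=2^{-T}I$. The event $\{|z_v|^2\ge D/4,\ z_u\le0\}$ has probability bounded below by a universal constant. On this event, the two cases above show that the loss is at least $\min\{\sqrt D/4,\ \log D/25\}\gtrsim\log d$, simultaneously for all $T$.

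\paragraph{Part (b).}
The construction in (a) gives the bound $\log d$ for every $m\ge2$. It remains to obtain $\log m\,\log\min\{m,d\}$ when $m$ exceeds a large constant; we then use the better of the two constructions.

Let $\ell=\lfloor\frac12\log_5m\rfloor$, and let $D$ be the largest multiple of $\ell$ not exceeding $\min\{d-1,\sqrt m\}$. Since $\log m\le d^{1/3}$, we have $D\asymp\min\{d,\sqrt m\}$ and $\ell\lesssim D^{1/3}$. Split $\R^D$ into $D/\ell$ groups of $\ell$ coordinates. In each group, take a $\frac12$-net of the unit sphere with at most $5^\ell$ points. For every net point $y_j$, set $G_j=(D/\ell)y_jy_j^\top$, and take $\eta=\ell/D$.

There are at most $(D/\ell)5^\ell\le m-1$ such matrices. Any $v$ has a group of squared norm at least $\ell|v|^2/D$. Some net point has inner product with $v$ at least half the norm of that group. This verifies \eqref{eq:G}, and \eqref{eq:chainlow} gives $\ER\gtrsim\ell\log D\gtrsim\log m\,\log\min\{m,d\}$. \qed

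\subsection{Proof of Corollary~\ref{cor:case}}\label{apx:case}
Repeating a ridgeless model does not reduce $k_t$, and all angles are positive. So the correlation rule alternates between the two models as long as $k_t>0$. For $t\ge1$,
\[
k_{t+1}\le\sum_{j=1}^de^{-t(j/d)^{2\xi}}\le d\int_0^\infty e^{-tx^{2\xi}}\,dx\lesssim_\xi d\,t^{-1/(2\xi)} .
\]
Take $t=\lceil(\tau d/\rho)^{2\xi/(2\xi+1)}\rceil$. Then $U_T\le(t+1)\rho+\tau k_{t+1}$ is of the claimed order, and Theorem~\ref{thm:cor} gives $\ER(\fcor)\lesssim U_T$.

For the lower bound, let $k=\lfloor(\rho d^{2\xi}/\tau)^{1/(2\xi+1)}\rfloor\in[d]$. Let $C$ project onto the first $k$ canonical vectors of $\cV_s$. Then $\gamma(C)\le(k/d)^{2\xi}/\rho$ and $L(k)<2$. Proposition~\ref{pro:low}(a) gives $R(0,\tau)\gtrsim\tau k$, which is of the claimed order.

Finally, the variance of $S_sf_w$ is $\tau d_{s\wedge w}=\tau\big(d-\sum_j(j/d)^{2\xi}\big)$, and $\sum_j(j/d)^{2\xi}\le1+d/(2\xi+1)$. \qed

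\end{document}
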